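\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainA}{Theorem \ref{main}}
\newtheorem*{mainB}{Theorem \ref{spectrum}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{\bf Strictly ergodic models in which Brudno's theorem holds at every point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

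\begin{abstract}
We prove that every free ergodic $\Z^d$-action of entropy $h<\log_2|\Sigma|$ is isomorphic to a strictly ergodic subshift of $\Sigma^{\Z^d}$ in which the Kolmogorov complexity per site of large cubes converges to $h$ at every point, uniformly. The model can be chosen to avoid any given set of Hausdorff dimension less than $h$. We also determine the possible ranges of the lower complexity density on a proper subshift of $\Sigma^{\Z^d}$: they are exactly the analytic subsets of $[0,\log_2|\Sigma|)$ that have a largest element.
\end{abstract}

\begin{flushleft}
{\bf Mathematics Subject Classification (2020).} 68Q30, 37A35, 37B10, 03D32.\\
\medskip
{\bf Keywords.} Brudno's theorem, Jewett-Krieger theorem, Kolmogorov complexity, subshifts, $\Z^d$-action, dimension spectrum.
\end{flushleft}

\section{Introduction}

A. A. Brudno proved that the Kolmogorov complexity per symbol of almost every trajectory of an ergodic shift equals the Kolmogorov-Sinai entropy \cite{Br}. T. Fuda and M. Tonozaki extended this to $\Z^d$ and $\Z_+^d$ subshifts \cite{FT}, and versions for amenable groups are due to N. Moriakov and A. Alpeev \cite{Mo,Al}. For computable ergodic measures in dimension one, the identity holds at every Martin-L\"of random point \cite{Hoc,Hoy}. All these results leave a null set of exceptional points.

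The exceptional points of Birkhoff's theorem, for continuous functions, can be removed by a change of coordinates. This is the Jewett-Krieger theorem \cite{Je,Kr1}, extended to $\Z^d$ by B. Weiss and A. Rosenthal \cite{We,Ro}: a free ergodic action has a strictly ergodic model. Strict ergodicity does not remove the exceptional points of Brudno's theorem. Explicit strictly ergodic subshifts of positive entropy, such as those of \cite{Gr}, contain computable points, and Brudno's identity then fails on a residual set (Remark \ref{dichotomy}).

Our aim is to show that a suitable model removes both kinds of exceptional points. The main result reads as follows.

\begin{mainA}
Every free ergodic measure preserving $\Z^d$-action of entropy $h<\log_2|\Sigma|$ is isomorphic to a strictly ergodic subshift $S\subset\Sigma^{\Z^d}$ such that
$$
\lim_{n\to\infty}\ \sup_{\omega\in S}\left|\frac{K(\omega\res\Lambda_n)}{|\Lambda_n|}-h\right|=0 .
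$$
\end{mainA}

Here $\Sigma$ is a finite alphabet with at least two letters, $\Lambda_n$ is the $n$-th cube at the origin, and $K$ is prefix Kolmogorov complexity. No computability is assumed of the action or of $h$.

The same construction describes how far an arbitrary subshift can be from this situation. Let $\Sp(S)$ be the set of values of $\liminf_nK(\omega\res\Lambda_n)/|\Lambda_n|$ for $\omega\in S$. S. G. Simpson showed that its maximum is the topological entropy \cite{Si}. L. B. Westrick studied this set under the name of dimension spectrum and worked towards its characterization \cite{Wes}. We give a complete one.

\begin{mainB}
A set $E$ equals $\Sp(S)$ for some subshift $S\subsetneq\Sigma^{\Z^d}$ if and only if $E$ is an analytic subset of $[0,\log_2|\Sigma|)$ with a largest element.
\end{mainB}

The closest earlier results concern configurations all of whose large subpatterns are complex. Their existence is Levin's lemma \cite{DLS}; see \cite{Kh} for a survey. A. Rumyantsev and M. Ushakov proved it with the Lov\'asz local lemma, and obtained multidimensional and almost periodic examples \cite{RU}. Our Lemma \ref{fresh} is their argument, applied to tiles instead of letters. A. Bernshteyn used complexity to show that finite entropy obstructs measurable versions of the local lemma \cite{Be}. We work at the edge of this obstruction: the subshift must carry a prescribed action, and the complexity required of every pattern is asymptotically the whole entropy. The general plan of coding through nested towers is the usual one for Jewett-Krieger theorems.

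Section 2 collects definitions and known results. Section 3 contains the proof of the main theorem. In Section 4 we characterize the sets $\Sp(S)$ and derive a statement about Hausdorff dimension in which complexity does not appear.

\section{Mathematical Preliminaries}

We fix $d\ge1$, take logarithms to base $2$, and use the $\ell^\infty$ distance on $\Z^d$. Put $Q_L:=\{0,\dots,L-1\}^d$. A \emph{box} $R$ is a product of $d$ finite intervals of integers. Its \emph{corner} is its coordinatewise least site, $\|R\|$ is its largest side length, and $\partial R$ is the set of its sites at distance $1$ from the complement. We let $\Lambda_n$ be either of the sequences
$$
\{-n+1,\dots,n-1\}^d,\qquad \{0,\dots,n-1\}^d .
$$
Unless stated otherwise, the results hold for both.

\subsection{Ergodic theory}

A \emph{system} $(X,\mathfrak B,\mu,(T^g)_{g\in\Z^d})$ is a measure preserving action on a standard probability space. It is \emph{free} if $T^gx\ne x$ almost everywhere for each $g\neq0$. For a finite partition $\alpha$ and $F\subset\Z^d$, the \emph{$(\alpha,F)$-name} of $x$ records the atom containing $T^gx$ for each $g\in F$. An \emph{$N$-tiling} is a partition of $\Z^d$ into boxes whose side lengths all lie in $\{N,N+1\}$.

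\begin{theorem}\label{ergodic}
A free ergodic system of finite entropy $h$ has the following properties.
\begin{enumerate}
\item It has a finite generating partition.
\item (Shannon-McMillan) For every finite generator $\alpha$ and $\delta>0$, the $(\alpha,Q_L)$-names with measure between $2^{-(h+\delta)L^d}$ and $2^{-(h-\delta)L^d}$ have total measure tending to $1$ as $L\to\infty$.
\item (Alpern's lemma) For every $N$ one can assign measurably to almost every $x$ an $N$-tiling $\cP(x)$ with $\cP(T^gx)=\cP(x)-g$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cite{Ro} for (1), \cite{Ke} for (2), and \cite{Pr,Sa} for (3).
\end{proof}

The \emph{base} of $\cP$ is the set $B$ of those $x$ for which $0$ is the corner of a box of $\cP(x)$. The sets $T^vB$, $v\in Q_N$, are disjoint, and $\mu(B)\ge(N+1)^{-d}$. The translated tiling $\cP+v$ has base $T^vB$. Hence, given a measurable set $Y$, we can choose $\cP$ so that
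\begin{equation}\label{base}
\mu(B\setminus Y)\le N^{-d}\mu(X\setminus Y).
\end{equation}

\subsection{Kolmogorov complexity}

We write $K(u\mid\zeta)$ for the prefix complexity of a finite object $u$ given a finite object $\zeta$. A pattern on a box is encoded by its side lengths and its symbols, so its complexity does not depend on its position. A pattern on another finite set is encoded by its symbols in lexicographic order; the set will always be known from the condition. We use three standard facts \cite{LV}. The constants in them do not depend on the conditions.

\begin{itemize}
\item[(K1)] At most $2^m$ objects $u$ satisfy $K(u\mid\zeta)<m$.
\item[(K2)] If a fixed algorithm computes from $(u,\zeta)$ a finite set $F$ containing $w$, then $K(w\mid\zeta)\le K(u\mid\zeta)+\log|F|+O(1)$.
\item[(K3)] Let $u,w$ have size polynomial in $n$. Suppose that $u$ can be computed from $(w,\zeta)$, and $(u,\zeta)$ from $\zeta'$, in both cases with $O(\log n)$ additional bits. Then
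$$
K(w\mid\zeta)\ge K(u\mid\zeta)+K(w\mid\zeta')-O(\log n).
$$
\end{itemize}
The last one is symmetry of information combined with $K(w\mid\zeta')\le K(w\mid u,\zeta)+O(\log n)$.

\begin{theorem}[Lov\'asz local lemma]\label{LLL}
Consider finitely many events $E_i$, each determined by some members of a family of independent random variables. Suppose that there are $p_i\in(0,1)$ with $\Pr(E_i)\le p_i\prod_j(1-p_j)$, the product being over those $j\ne i$ for which $E_j$ shares a variable with $E_i$. Then with positive probability no $E_i$ occurs.
\end{theorem}
\begin{proof}
See \cite{AS}.
\end{proof}

\subsection{Shift dynamical system}

A \emph{subshift} is a nonempty closed shift-invariant set $S\subset\Sigma^{\Z^d}$. It is \emph{free} if none of its points has a nonzero period. It is \emph{strictly ergodic} if it is minimal and has only one invariant probability measure, and we then regard it as a system with this measure. Its topological entropy is denoted by $\htop(S)$.

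Following \cite{FT}, we write $\underline{\cK}(\omega)$ and $\overline{\cK}(\omega)$ for the lower and upper limits of $K(\omega\res\Lambda_n)/|\Lambda_n|$, and $\cK(\omega)$ for their common value when they agree. Thus $\Sp(S)=\{\underline{\cK}(\omega):\omega\in S\}$.

Two elementary bounds will be needed. If all patterns of $\omega$ on cubes of side $m$ belong to a set $\mathcal L$, then cutting $\Lambda_n$ into such cubes gives
\begin{equation}\label{upper}
\frac{K(\omega\res\Lambda_n)}{|\Lambda_n|}\le\frac{\log|\mathcal L|+1}{m^d}+o(1)\qquad(n\to\infty).
\end{equation}
If $\Phi$ is a sliding block code, then supplying the symbols near $\partial\Lambda_n$ gives
\begin{equation}\label{code}
K(\Phi\omega\res\Lambda_n)\le K(\omega\res\Lambda_n)+O_\Phi(n^{d-1}).
\end{equation}
Both bounds are uniform in $\omega$. In particular, topological conjugacies preserve $\underline{\cK}$, $\overline{\cK}$ and uniform convergence to them.

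\begin{theorem}\label{brudno}
If $\nu$ is an ergodic invariant measure on a subshift $S$, then $\cK(\omega)$ equals the entropy of $\nu$ for $\nu$-a.e.\ $\omega$. Moreover $\max\Sp(S)=\htop(S)$.
\end{theorem}
\begin{proof}
See \cite{FT,Al} and \cite{Si}.
\end{proof}

\begin{theorem}[Embedding theorem]\label{embed}
A free $\Z^d$ subshift over any finite alphabet, with topological entropy less than $\log|\Sigma|$, is topologically conjugate to a subshift of $\Sigma^{\Z^d}$.
\end{theorem}
\begin{proof}
See \cite{Kr2} for $d=1$ and \cite{Li,Bl} in general.
\end{proof}

\section{Uniform relation between KS entropy and Kolmogorov complexity}

\begin{theorem}[Brudno's theorem at every point]\label{main}
Every free ergodic system of entropy $h<\log|\Sigma|$ is isomorphic to a strictly ergodic subshift $S\subset\Sigma^{\Z^d}$ such that
\begin{equation}\label{uniform}
\lim_{n\to\infty}\ \sup_{\omega\in S}\left|\frac{K(\omega\res\Lambda_n)}{|\Lambda_n|}-h\right|=0 .
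\end{equation}
\end{theorem}

\begin{remark}\label{dichotomy}
On a strictly ergodic subshift of entropy $h$, either (\ref{uniform}) holds or $\underline{\cK}<h$ on a residual set. Indeed, the upper estimate in (\ref{uniform}) always holds, by (\ref{upper}) and the variational principle. If the lower one fails, there are $s<t<h$ and points $\omega_n$ with $K(\omega_n\res\Lambda_n)<s|\Lambda_n|$ for infinitely many $n$. By minimality, shifts of bounded length move these points into any given nonempty open set. By (\ref{code}), each of the open sets $\{\omega:\exists n\ge m,\ K(\omega\res\Lambda_n)<t|\Lambda_n|\}$ is therefore dense.
\end{remark}

We prove Theorem \ref{main} through a series of lemmas. We build words of increasing levels, each composed of well separated words of lower levels. A box then meets at most one constituent word that is much larger than itself, and the rest of the box is made complex conditionally on that word. This prevents the losses of complexity from accumulating over the levels.

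\subsection{Words and schemes}

Fix a finite set $A$, and put $\rho:=\log|A|$ and $\Gamma:=A\sqcup\{\circ,\langle,\rangle\}$. The constants in $O(\cdot)$ below depend only on $d$, $\Gamma$ and the machine defining $K$.

The \emph{scales} of level $i\ge1$ are positive integers $g_i$ (the gap) and $L_i$ (the side). We put
$$
N_i:=L_i+g_i,\qquad \epsilon_i:=g_i/L_i,\qquad e_i:=\epsilon_ig_i^d,
$$
and always require
\begin{equation}\label{scales}
\epsilon_i\le2^{-i},\qquad g_i\ge16^i,\qquad L_i\le g_i^2,\qquad N_{i-1}\le\epsilon_{i-1}g_i\quad(i\ge2).
\end{equation}
In particular $e_i\ge1$. If the earlier scales and an integer $1/\epsilon_i\ge2^i$ are given, (\ref{scales}) holds for all large $g_i$. A box $R$ has \emph{type} $j$ if $g_j<\|R\|\le g_{j+1}$, where $g_0:=0$.

\begin{definition}[Layout]
A \emph{layout} of $Q=Q_{L_{k+1}}$ is a family of cubes, called \emph{tiles}, obtained as follows. For $i=k,k-1,\dots,1$, take an $N_i$-tiling $\cP_i$. The \emph{candidates} are the cubes $q+Q_{L_i}$, where $q$ is the corner of a box of $\cP_i$. The tiles of level $i$ are the candidates that lie in $Q$ and have distance greater than $g_i$ from $\partial Q$ and from all tiles of higher level. The tiling $\cP_k$ is arbitrary. For $i<k$ we use the tiling by the cubes $q+Q_{N_i}$, $q\in N_i\Z^d$.
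\end{definition}

Distinct candidates of level $i$ have distance greater than $g_i$. Hence so do any two tiles of levels at least $i$.

\begin{definition}[Word]
A \emph{word} of level $k$ is a pattern in $\Gamma^{Q_{L_k}}$ with $\langle$ at the origin and $\rangle$ at $(L_k-1,0,\dots,0)$, of the following form. If $k=1$, all other symbols belong to $A$. If $k>1$ and sets $W_1,\dots,W_{k-1}$ of words of lower levels are given, the word comes with a layout, each tile of level $i$ carries a member of $W_i$, and the remaining sites carry $\circ$.

The \emph{subtiles} of a word of level $k$ are its domain (of level $k$), its tiles, the tiles of the words on these tiles, and so on.
\end{definition}

Two subtiles are nested or disjoint, and distinct subtiles of the same level are disjoint. The boundaries of distinct subtiles of levels at least $i$ have distance greater than $g_i$. To see this, look at the layout of the smallest subtile containing both.

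\begin{lemma}\label{geometry}
Let $w$ be a word of level greater than $i\ge1$ with domain $Q$, and let $C$ be a cube of side $g_{i+1}$.
\begin{enumerate}
\item All but $O(\epsilon_i)|C|$ sites of $C\cap Q$ lie in tiles of level at least $i$.
\item If $C\subset Q$, the subtiles of level $i$ contained in $C$ cover all but $O(\epsilon_i)|C|$ sites of $C$.
\item In any word, the usual matching of brackets along lines parallel to the first axis pairs the two brackets of each subtile.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A candidate of level $i$ fills all but a fraction $O(\epsilon_i)$ of its box. So $O(\epsilon_i)|C|$ sites of $C$ lie in no candidate. Any other uncovered site of $C\cap Q$ lies in a rejected candidate, and hence within distance $N_i$ of $\partial Q$ or of the boundary of a tile of level greater than $i$. At most one of these boundaries meets $C$. The site is therefore within $N_i$ of this one boundary or of $\partial C$. There are $O(N_ig_{i+1}^{d-1})=O(\epsilon_i)|C|$ such sites.

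(2) For $p\in C$ let $\tau(p)$ be the smallest subtile of level greater than $i$ containing $p$. At most one subtile of level greater than $i$ meets $C$ without containing it, so $\tau(p)$ takes at most two values. Apply (1) to the words on these subtiles. Since $p$ lies in no tile of $\tau(p)$ of level greater than $i$, all but $O(\epsilon_i)|C|$ sites lie in subtiles of level $i$. Those not contained in $C$ cover $O(L_ig_{i+1}^{d-1})$ sites of $C$.

(3) The segments joining the two brackets of distinct subtiles are disjoint or strictly nested.
\end{proof}

The next definition involves a constant $c\ge2\rho$, which will be fixed in Lemma \ref{glue}.

\begin{definition}[Scheme]
A nonempty set $V$ of words of level $i$ is \emph{$s$-spread} if, for every box $R\subset Q_{L_i}$ and every pattern $u$ on $R$,
$$
|\{v\in V:v\res R=u\}|\le|V|\,2^{-s|R|+e_i}.
$$
Given numbers $a_1\ge a_2\ge\cdots\ge0$, a word $w$ of level $i$ is \emph{admissible} if every box $R\subset Q_{L_i}$ of type $j$, $1\le j<i$, satisfies
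\begin{align}
K(w\res R)&\ge a_j|R|-3c\,2^{-j}\|R\|^d,\label{inner}\\
K(w\res R)&\ge a_j|R|-c\,2^{-j}\|R\|^d\qquad\text{if $R$ meets $\partial Q_{L_i}$}.\label{outer}
\end{align}
A \emph{scheme} is a finite or infinite sequence $(g_i,L_i,a_i,r_i,W_i)_{i}$ in which the scales satisfy (\ref{scales}), the $a_i$ are nonincreasing, $0\le a_i\le r_i\le\rho$, and $W_i$ is an $r_i$-spread set of $\lceil2^{r_iL_i^d}\rceil$ admissible words of level $i$. Its \emph{height} is the number of levels.
\end{definition}

For an infinite scheme $\cW$, let $S(\cW)$ be the set of $\omega\in\Gamma^{\Z^d}$ with the following property. For every $k$, each finite pattern of $\omega$ occurs in a member of $W'_l$, for some $l\ge k$ and some scheme $\cW'$ that agrees with $\cW$ on the first $k$ levels. Allowing $\cW'\ne\cW$ will be convenient in Section 4.

\begin{lemma}\label{limit}
$S(\cW)$ is a free subshift. If $a_k$ and $r_k$ have a common limit $t$, then $K(\omega\res\Lambda_n)/|\Lambda_n|\to t$ uniformly on $S(\cW)$.
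\end{lemma}
\begin{proof}
The set is closed and invariant. It contains every limit of centered words of $\cW$ of increasing levels, so it is nonempty.

By Lemma \ref{geometry}(2), a point $\omega\in S(\cW)$ contains words of all large levels $k$, and hence matched brackets at distance $L_k-1$. If $p\ne0$ were a period of $\omega$, the translate of such a pair by $p$ would also be matched. For large $k$, Lemma \ref{geometry}(3) would give two distinct overlapping subtiles of level $k$ in one word, which is impossible.

By (\ref{inner}), every pattern of $\omega$ on a cube of type $j\ge1$ has complexity at least $a_j-3c2^{-j}$ per site. This gives the lower estimate.

By Lemma \ref{geometry}(2), a pattern of $\omega$ on a cube $C$ of side $g_{k+1}$ is determined by the positions of some disjoint cubes of side $L_k$, the members of $W_k$ on them, and $O(\epsilon_k)|C|$ further symbols. Each cell of a grid of side $L_k$ contains at most one of the corners, so the positions take $O(L_k^{-d}\log L_k)|C|$ bits. The number of such patterns is thus at most $2^{(r_k+o(1))|C|}$ as $k\to\infty$. Now (\ref{upper}) gives the upper estimate.
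\end{proof}

\subsection{Extension of a scheme}

When we add a level to a scheme, we fix its ratio $\epsilon$ and let its side $L$ tend to infinity. A term $o(L^d)$ may depend on the levels already built. It is always uniform in the layout, the box, the words and the conditions.

\begin{lemma}\label{book}
Let $0\le r<r'$ and $M=\lceil2^{rL^d}\rceil$. Suppose that the words $w_1,\dots,w_M$ of the new level satisfy
\begin{equation}\label{greedy}
K(w_m\res R\mid w_1,\dots,w_{m-1},R)\ge r'|R|-o(L^d)
\end{equation}
for all $m$ and all boxes $R\subset Q_L$. If $L$ is large, the words are distinct, and $\{w_1,\dots,w_{M'}\}$ is $s$-spread whenever $0\le s\le r$ and $2^{sL^d}\le M'\le M$.
\end{lemma}
\begin{proof}
A repeated word has complexity at most $rL^d+O(\log L)$ given its predecessors. This contradicts (\ref{greedy}) for $R=Q_L$.

Suppose that exactly $t+1\ge2$ of the first $M'$ words restrict to $u$ on $R$, and let $w_m$ be the last of them. Order the patterns on $R$ by decreasing number of appearances among $w_1,\dots,w_{m-1}$, breaking ties lexicographically. The rank of $u$ is at most $M'/t$. So the left side of (\ref{greedy}) is at most $\log(M'/t)+O(\log L)$, and $t\le M'2^{-s|R|+o(L^d)}$. We also have $1\le M'2^{-s|R|}$. The tolerance in the definition of a spread set is $\epsilon^{d+1}L^d$, which exceeds the error for large $L$.
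\end{proof}

At level $1$ we can achieve (\ref{greedy}) with $r'=\rho$. Choose the letters of $w_m$ independently and uniformly, and apply (K1) and a union bound over the at most $L^{2d}$ boxes. Thus schemes of height $1$ exist for any $0\le a_1\le r_1<\rho$ and all large $L_1$.

Spread sets are used as follows. Let $D$ be a family of tiles of level $i$ that meet a box $R$, let $U$ be their union, and let them carry words $v_D=(v_\tau)_{\tau\in D}$ from an $s$-spread set $V$. Write $w$ for the resulting pattern. If $D$, $V$ and $R$ can be computed from $\zeta$, then (K2) gives
\begin{equation}\label{pieces}
K(w\res(R\cap U)\mid\zeta)\ge s|R\cap U|-|D|e_i-\bigl(|D|\log|V|-K(v_D\mid\zeta)\bigr)-O(1).
\end{equation}

\begin{lemma}\label{fresh}
Let $\cF$ be a family of tiles of level $i$ in a layout of $Q$, with union $U$. Let $\zeta$ be a finite object from which $\cF$ and $W_i$ can be read. The tiles of $\cF$ can be filled with members of $W_i$ so that the resulting pattern $w$ satisfies
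$$
K(w\res(R\cap U)\mid\zeta,R)\ge r_i|R\cap U|-2te_i-O(\log n)
$$
for every box $R\subset Q$ with $n=\|R\|>g_i$. Here $t$ is the number of tiles of $\cF$ meeting $R$.
\end{lemma}
\begin{proof}
Choose the words independently and uniformly. For a box $R$ as above with $t\ge1$, let $D$ be the family of tiles of $\cF$ meeting it, and put $p_R:=n^{-4d-3}$. Let $E_R$ be the event
$$
K(v_D\mid\zeta,R)<t(\log|W_i|-1)+\log p_R .
$$
By (K1), $\Pr(E_R)\le2^{-t}p_R$. A tile meets at most $(n+L_i)^dn^d\le n^{4d}$ boxes with $\|R\|=n$. The weights of the boxes meeting it therefore have sum less than $1/2$, and the product of the corresponding numbers $1-p_R$ is at least $1/2$. Since $E_R$ involves $t$ tiles, Theorem \ref{LLL} applies. Take an outcome in which no $E_R$ occurs and use (\ref{pieces}).
\end{proof}

Some tiles will carry words dictated by the system. Let tiles of level $k$ carry words from a set $V$, and fix a condition $\zeta$. We call a nonempty family $D$ of these tiles \emph{compressible} if
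$$
K(D,v_D\mid\zeta,\tau)<|D|(\log|V|-e_k)\qquad\text{for some }\tau\in D .
$$

\begin{lemma}[Gluing]\label{glue}
There are constants $c\ge2\rho$ and $c_1$, depending only on $d$, $\Gamma$ and the machine, for which the following holds. Take a scheme of height $k\ge1$, scales of level $k+1$ with side $L$, a layout of $Q=Q_L$, and an $a_k$-spread set $V\subset W_k$. Let $\zeta$ be a finite object that lists, possibly among other things, the scales, $W_1,\dots,W_k$, $V$ and the layout. Let $\cD$ be a possibly empty family of tiles of level $k$, with union $U'$, which carry words $v_\tau\in V$ and have no compressible subfamily.

Then there is an admissible word $w$ of level $k+1$ with this layout which carries $v_\tau$ on each $\tau\in\cD$ and satisfies, for every box $R\subset Q$,
\begin{equation}\label{large}
K(w\res R\mid\zeta,R)\ge a_k|R\cap U'|+r_k|R\setminus U'|-c_1\epsilon_k|R|-o(L^d).
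\end{equation}
\end{lemma}
\begin{proof}
Let $U_i$ be the union of the tiles of level $i$, and put $\zeta_k:=\zeta$. Fill the tiles of level $k$ outside $\cD$ by Lemma \ref{fresh}, with condition $\zeta':=(\zeta,\cD,v_\cD)$. Then, for $i=k-1,\dots,1$, fill the tiles of level $i$ by the same lemma, with condition $\zeta_i:=(\zeta_{i+1},w\res U_{i+1})$. This defines $w$. For a box $R\subset Q$ write $n=\|R\|$, and let $t_i$ be the number of tiles of level $i$ meeting $R$.

\medskip\noindent
\emph{The top level.} Suppose $n>g_k$, and let $D$ consist of the tiles of $\cD$ meeting $R$. Given $\zeta$ and a tile $\tau\in D$, we can describe $R$ with $O(\log n)$ bits and then $D$ with $t_k$ bits. Since $D$ is empty or not compressible,
$$
K(v_D\mid\zeta,R,D)\ge|D|\log|V|-2t_ke_k-O(\log n).
$$
By (\ref{pieces}),
$$
K(w\res(R\cap U')\mid\zeta,R,D)\ge a_k|R\cap U'|-3t_ke_k-O(\log n).
$$
This pattern and its condition can be computed from $(\zeta',R)$. Hence (K3) and Lemma \ref{fresh} give
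\begin{equation}\label{top}
K(w\res(R\cap U_k)\mid\zeta,R)\ge a_k|R\cap U'|+r_k|(R\cap U_k)\setminus U'|-5t_ke_k-O(\log n).
\end{equation}
The boxes of $\cP_k$ meeting $R$ have total volume at most $|R|+O(N_kL^{d-1})$. Therefore $t_ke_k\le\epsilon_k|R|+o(L^d)$. Candidates of level $k$ are rejected only near $\partial Q$, so also $|R\setminus U_k|\le O(\epsilon_k)|R|+o(L^d)$. Thus (\ref{top}) implies (\ref{large}). For $n\le g_k$, (\ref{large}) is trivial.

\medskip\noindent
\emph{Two consecutive levels.} If $n>g_i$, then $R$ is covered by at most $(2n/g_i)^d$ cubes of side $g_i$. Each meets at most one tile of level $i$, so $t_ie_i\le2^d\epsilon_in^d$. Also $\log n\le2^{-i}n$. By (\ref{top}) for $i=k$, and by Lemma \ref{fresh} for $i<k$,
\begin{equation}\label{level}
K(w\res(R\cap U_i)\mid\zeta_i,R)\ge a_i|R\cap U_i|-O(2^{-i})n^d\qquad(n>g_i).
\end{equation}

Let $R$ have type $j$ with $2\le j\le k$. It meets at most one tile $\tau$ of level greater than $j$, and none if it meets $\partial Q$. Put $R':=R\cap\tau$, or $R':=\emptyset$ if there is no such tile. Apply Lemma \ref{geometry}(1) to cubes of side $g_j$ covering $R$. It shows that $U_j\cup U_{j-1}$ covers all but $O(2^{-j})n^d$ sites of $R\setminus R'$. Combining (\ref{level}) for $i=j$ and $i=j-1$ by (K3), we obtain
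$$
K(w\res R\mid\zeta_j,R)\ge a_j|R\setminus R'|-O(2^{-j})n^d .
$$
The pattern $w\res R'$ can be computed from $(\zeta_j,R)$, and also from $w\res R$ with $O(\log n)$ additional bits. Another application of (K3) gives
\begin{equation}\label{split}
K(w\res R)\ge K(w\res R')+a_j|R\setminus R'|-c_02^{-j}n^d,
\end{equation}
where the first term is omitted if $R'=\emptyset$. We have not yet used admissibility, so $c_0$ does not depend on $c$. Put $c:=\max(c_0,2\rho)$.

\medskip\noindent
\emph{Admissibility.} For type $1$, the right sides of (\ref{inner}) and (\ref{outer}) are not positive. Let $j\ge2$. If $R'=\emptyset$, then (\ref{split}) gives both inequalities. This covers all boxes meeting $\partial Q$. If $R\subset\tau$, then (\ref{inner}) is inherited from the word on $\tau$.

In the remaining case $R'$ is a box meeting $\partial\tau$, and we claim that
$$
K(w\res R')\ge a_j|R'|-2c\,2^{-j}n^d .
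$$
If $R'$ has type $j$ or $j-1$, this follows from (\ref{outer}) for the word on $\tau$. Otherwise $\|R'\|\le g_{j-1}\le2^{1-j}n$, and the right side is not positive. Substitution in (\ref{split}) gives (\ref{inner}).
\end{proof}

\subsection{Coding of the system}

Fix a free ergodic system of finite entropy $h$ and a finite generator $\alpha$. Choose $A$ with $|A|\ge|\alpha|$ and $\rho\ge h+2$. Put
$$
\theta_1:=1,\qquad\theta_{k+1}:=2^{-k-2}\theta_k,\qquad a_k:=h,\qquad r_k:=h+\theta_k .
$$
Choose integers $1/\epsilon_k\ge2^k$ so large that
\begin{equation}\label{eps}
c_1\epsilon_k\le2\theta_{k+1},\qquad(h+\epsilon_k)(1+\epsilon_k)^d\le r_k,
\end{equation}
and put $\beta_k:=2^{-k}\epsilon_k^{d+1}$.

We shall construct measurable maps $\phi_k$ from sets $B_k'\subset X$ to $W_k$. A tile $q+Q_{L_k}$ of a word $w$ of level $k+1$ is called an \emph{$x$-tile} if $T^qx\in B'_k$ and the tile carries $\phi_k(T^qx)$. We say that $w$ \emph{follows} $x$ if its $x$-tiles cover all but a fraction $c_22^{-k}$ of its domain. The constant $c_2$, independent of $k$, is determined by the next proof.

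\begin{lemma}\label{coding}
There is an infinite scheme with these parameters, together with equivariant $N_k$-tilings $\cP_k(x)$ with bases $B_k$, sets $B_k'\subset B_k$, $h$-spread sets $V_k\subset W_k$ and maps $\phi_k:B_k'\to V_k$, such that for every $k$:
\begin{enumerate}
\item[(a)] $\mu(B_k\setminus B'_k)\le\beta_kN_k^{-d}$, $\ |V_k|=\lceil2^{(h+\beta_k)N_k^d}\rceil$, and $\log N_k\le\beta_kN_k^d$;
\item[(b)] $\phi_k(x)$ determines the $(\alpha,Q_{N_k+1})$-name of $x$;
\item[(c)] $\phi_{k+1}(x)$ follows $x$ for every $x\in B'_{k+1}$;
\item[(d)] every $w\in W_{k+1}$ follows some $x$ for which, with $Q=Q_{L_{k+1}}$,
\begin{equation}\label{freq}
\sum_{v\in V_k}\left|\frac{|\{q\in Q:T^qx\in\phi_k^{-1}(v)\}|}{|Q|}-\mu(\phi_k^{-1}(v))\right|\le\beta_kN_k^{-d}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Each $W_k$ will come from Lemma \ref{book}, and $V_k$ will be its initial segment of the size given in (a). By (\ref{eps}), this size lies between $2^{hL_k^d}$ and $|W_k|$. So $V_k$ will be $h$-spread.

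For $k=1$ use the words described after Lemma \ref{book}. If $L_1$ is large, Theorem \ref{ergodic}(2) gives at most $|V_1|$ names on $Q_{N_1+1}$ whose union $Y$ has measure at least $1-\beta_1$. Assign distinct members of $V_1$ to them, choose $\cP_1$ by (\ref{base}), and put $B_1':=B_1\cap Y$.

Suppose that level $k$ is complete. Write $L=L_{k+1}$, $N=N_{k+1}$ and $Q=Q_L$, with $L$ large.

\medskip\noindent
\emph{Step 1: typical and complex names.} Let $\alpha'$ be the finite generator obtained by refining $\alpha$ by $B_k$ and the sets $\phi_k^{-1}(v)$. A \emph{name} now means an $(\alpha',Q_{N+1})$-name of positive measure. By Theorem \ref{ergodic}(2) and the ergodic theorem, there is a set of at most $2^{(h+\beta_{k+1})N^d}$ \emph{typical} names, of total measure at least $1-\beta_{k+1}/2$, whose points satisfy (\ref{freq}) and
\begin{equation}\label{uncoded}
|\{q\in Q:T^qx\in B_k\setminus B_k'\}|\le2\beta_kN_k^{-d}L^d .
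\end{equation}
For a finite object $\xi$, call a name \emph{$\xi$-complex} if the $(\alpha,Q)$-name $u$ that it determines has $K(u\mid\xi)\ge(h-\beta_k)L^d$. By (K1) and Theorem \ref{ergodic}(2) with $\delta=\beta_k/2$, the other names have total measure at most $o(1)+2^{-\beta_kL^d/2}$. This bound does not depend on $\xi$, and we make it less than $\beta_{k+1}/2$.

\medskip\noindent
\emph{Step 2: one word.} Fix $\xi$ and a typical $\xi$-complex name, and let $x$ be a point with this name. Use $\cP_k(x)$ to define a layout of $Q$. Let $\cC$ be the family of its tiles $q+Q_{L_k}$ with $T^qx\in B'_k$, and let such a tile carry $\phi_k(T^qx)$. The layout, $\cC$ and $v_\cC$ depend only on the name. Let $\zeta$ list $\xi$, the scales, $W_1,\dots,W_k$, $V_k$, the layout and $\cC$.

Given $\xi$, we can describe $\zeta$ with $O(\beta_k)L^d$ bits. Indeed, the scales and the earlier levels take $o(L^d)$ bits. The tiles of level $k$ and the family $\cC$ take $O(\log N_k)$ bits per cell of a grid of side $N_k$, and they determine the tiles of lower levels. By (b), $v_\cC$ determines $u$ on the boxes of $\cP_k(x)$ that contain the tiles of $\cC$, through a finite table independent of $L$. By (\ref{uncoded}), only $O(\beta_k)L^d$ sites of $Q$ remain. Since the name is $\xi$-complex,
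\begin{equation}\label{low}
K(v_\cC\mid\zeta)\ge(h-O(\beta_k))L^d .
\end{equation}

Take a maximal collection of disjoint compressible subfamilies of $\cC$, with respect to $V_k$ and $\zeta$. Let $p$ be the total number of their tiles. We describe $v_\cC$ as follows. One bit per tile marks the witnessing tile $\tau$ of each subfamily. Then come the shortest programs for the subfamilies, and then the indices in $V_k$ of the remaining words. Since $|\cC|N_k^d\le L^d$, (a) gives
$$
K(v_\cC\mid\zeta)\le|\cC|(\log|V_k|+2)-pe_k+O(1)\le(h+O(\beta_k))L^d-pe_k .
$$
Comparison with (\ref{low}) shows that $pe_k=O(\beta_k)L^d$, that is, $pL_k^d=O(2^{-k})L^d$.

Let $Z$ be the set of sites whose first coordinate is congruent to one of $0,\dots,N_k-1$ modulo $2^kN_k$. Remove from $\cC$ the $p$ tiles above and all tiles meeting $Z$, and call the rest $\cD$. By maximality, $\cD$ has no compressible subfamily. The tiles meeting $Z$ cover $O(2^{-k})L^d$ sites, and $\cC$ covers all but $O(\epsilon_k)L^d$ sites. So $\cD$ covers all but a fraction $O(2^{-k})$ of $Q$. This fixes $c_2$.

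Lemma \ref{glue} gives an admissible word $w$ which follows every point with the given name. Every box $R\subset Q$ has $|R\setminus U'|\ge|R\cap Z|\ge2^{-k}|R|-o(L^d)$. Since $\zeta$ lists $\xi$, (\ref{large}) and (\ref{eps}) yield
\begin{equation}\label{gain}
K(w\res R\mid\xi,R)\ge(h+2^{-k}\theta_k-c_1\epsilon_k)|R|-o(L^d)\ge(h+2\theta_{k+1})|R|-o(L^d).
\end{equation}

\medskip\noindent
\emph{Step 3: all words.} For $m=1,\dots,\lceil2^{r_{k+1}L^d}\rceil$, put $\xi:=(w_1,\dots,w_{m-1})$. Choose a typical $\xi$-complex name, taking one not chosen before whenever possible, and let $w_m$ be the word of Step 2. By (\ref{gain}) and Lemma \ref{book}, these words are distinct and form an $r_{k+1}$-spread set $W_{k+1}$. Property (d) holds.

Let $Y$ be the union of the names chosen in the first $|V_{k+1}|$ steps. If each of these steps took a new name, all typical names were chosen. Otherwise, at some step all typical $\xi$-complex names had already been chosen. In both cases $\mu(Y)\ge1-\beta_{k+1}$.

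Choose $\cP_{k+1}$ by (\ref{base}) and put $B'_{k+1}:=B_{k+1}\cap Y$. Let $\phi_{k+1}(x)$ be the first word built from the name of $x$. Then (a) and (c) hold, and (b) holds because the words are distinct.
\end{proof}

Let $\cW$ be the scheme of Lemma \ref{coding}.

\begin{lemma}\label{ue}
$S(\cW)$ is uniquely ergodic.
\end{lemma}
\begin{proof}
Fix a pattern $u$ on $Q_m$. Let $\#(u,w)$ be the number of its occurrences in $w$, and put
$$
f_k:=\int_{B'_k}\#(u,\phi_k(x))\,d\mu(x)\le1 .
$$
Let $w\in W_{k+1}$, and take $x$ and $Q$ as in (d). All but $O(2^{-k}+m/L_k)|Q|$ occurrences of $u$ in $w$ lie inside $x$-tiles. The cubes $q+Q_{L_k}$ with $q\in Q$ and $T^qx\in B'_k$ are disjoint, so those that are not $x$-tiles have total volume $O(2^{-k})|Q|$. By (\ref{freq}),
$$
\#(u,w)/|Q|=f_k+O(2^{-k}+m/L_k).
$$
By Lemma \ref{geometry}(2), the same estimate holds for the frequency of $u$ in every cube of side $g_{k+2}$ in every point of $S(\cW)$. On integrating, it holds for the measure of the cylinder of $u$ under every invariant measure. Letting $k\to\infty$, we see that all invariant measures agree.
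\end{proof}

\begin{lemma}\label{iso}
There is a measurable equivariant injection $\pi$ from an invariant conull subset of $X$ into $S(\cW)$.
\end{lemma}
\begin{proof}
For $x\in X$, at most one of the cubes $q+Q_{L_k}$ with $T^qx\in B'_k$ contains the origin. If there is one, call it $C_k(x)$ and write $\phi_k(T^qx)$ on it.

Let $X_k$ be the set of points $T^gy$ such that $y\in B'_{k+1}$ and $g$ lies in a $y$-tile of $\phi_{k+1}(y)$. By (a) and (c),
$$
\mu(X_k)\ge\mu(B'_{k+1})(1-c_22^{-k})L_{k+1}^d\ge1-O(2^{-k}).
$$
By the Borel-Cantelli lemma, there is an invariant conull set whose points lie in $X_k$ for all large $k$. We may assume that $(\alpha,\Z^d)$-names separate its points.

For $x$ in this set and large $k$, the cube $C_k(x)$ is a tile of the word on $C_{k+1}(x)$, and the two words agree on it. The cubes exhaust $\Z^d$, since $C_k(x)$ has distance greater than $g_k$ from $\partial C_{k+1}(x)$. Their words therefore define a point $\pi(x)\in S(\cW)$. The map $\pi$ is equivariant, because $C_k(T^gx)=C_k(x)-g$ for large $k$.

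Suppose $\pi(x)=\pi(x')$ and let $k$ be large. By Lemma \ref{geometry}(3), both $C_k(x)$ and $C_k(x')$ are subtiles of level $k$ of the word on $C_l(x)$ for large $l$. Both contain the origin, so they coincide and carry the same word. By (b), $x$ and $x'$ have the same $\alpha$-name on $C_k(x)$. Hence $x=x'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{ue} and \ref{iso}, $\pi_*\mu$ is the only invariant measure on $S(\cW)$, and $\pi$ is an isomorphism onto it. Every nonempty closed invariant set carries an invariant measure, so the support of $\pi_*\mu$ is strictly ergodic. Its topological entropy is $h$ by the variational principle. By Lemma \ref{limit}, it is free and satisfies (\ref{uniform}). Theorem \ref{embed} gives a conjugate subshift of $\Sigma^{\Z^d}$, and (\ref{uniform}) is preserved by (\ref{code}).
\end{proof}

\begin{example}[Bernoulli shifts]
Let $q$ be a strictly positive, nonuniform probability vector on $\Sigma$. The product measure $q^{\times\Z^d}$ has full support, and every value in $[0,\log|\Sigma|]$ is the complexity density of some point of that support. By Theorem \ref{main}, the same system has a strictly ergodic model over the same alphabet in which $\cK(\omega)=-\sum_iq_i\log q_i$ for every $\omega$. Such a model has no computable point, so its language is necessarily undecidable.
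\end{example}

\section{Range of the Kolmogorov complexity density}

We now apply the construction of Section 3 to arbitrary subshifts. The full shift has $\Sp(\Sigma^{\Z^d})=[0,\log|\Sigma|]$, by Theorem \ref{brudno} for product measures. The next theorem covers all other cases.

\begin{theorem}\label{spectrum}
A set $E$ equals $\Sp(S)$ for some subshift $S\subsetneq\Sigma^{\Z^d}$ if and only if $E$ is an analytic subset of $[0,\log|\Sigma|)$ with a largest element. The subshift can be chosen so that the limit $\cK(\omega)$ exists at each of its points.
\end{theorem}
\begin{proof}
The function $\underline{\cK}$ is Borel, so $\Sp(S)$ is analytic. Its maximum is $\htop(S)$ by Theorem \ref{brudno}, and this is less than $\log|\Sigma|$ if some pattern is forbidden. Conversely, let $E$ be as stated.

\medskip\noindent
\emph{Step 1: a tree of values.} We construct $v:\{0,1\}^*\to E$, nonincreasing along branches, such that
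\begin{equation}\label{branches}
E=\Bigl\{\lim_kv(z\res k):z\in\{0,1\}^{\mathbb N}\Bigr\}.
\end{equation}
Take a continuous surjection $F:\Z_+^{\mathbb N}\to E$. For a finite sequence $s$ over $\Z_+$, let $b_s$ be the supremum of $F$ over the extensions of $s$. Put $\tilde v(\emptyset):=\max E$. If $s$ has immediate predecessor $s^-$, choose $\tilde v(s)\in E\cap[b_s,\tilde v(s^-)]$ within $2^{-|s|}$ of $\inf(E\cap[b_s,\infty))$. This is possible because $\tilde v(s^-)\in E$ and $\tilde v(s^-)\ge b_s$.

Let $y\in\Z_+^{\mathbb N}$. By continuity, $b_{y\res n}$ decreases to $F(y)$. If it is eventually equal to $F(y)$, then $\tilde v(y\res n)\to F(y)$. Otherwise $E$ contains numbers $t>F(y)$ arbitrarily close to $F(y)$. For each of them we eventually have $\tilde v(y\res n)\le t+2^{-n}$, and the same conclusion follows. Now put
$$
v(0^{n_1}1\cdots0^{n_p}1\,0^m):=\tilde v(n_1,\dots,n_p).
$$
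The branches with infinitely many ones give all the values of $F$. Along any other branch, $v$ is eventually a constant in $E$. This proves (\ref{branches}).

\medskip\noindent
\emph{Step 2: a tree of schemes.} Choose $\rho\ge\max E+2$ and integers $1/\epsilon_k\ge2^k$ with $c_1\epsilon_k\le2^{-k-2}$. To each binary string $u$ of length $k\ge1$ we assign a scheme of height $k$, extending that of its predecessor, with
$$
a_k=r_k=v(u)+2^{-k}.
$$
Height $1$ was treated after Lemma \ref{book}. To add a level, use Lemma \ref{glue} repeatedly with $V=W_k$ and $\cD=\emptyset$, listing in $\zeta$ the words already built. This gives (\ref{greedy}) with $r'=r_k-2^{-k-2}>r_{k+1}$, and Lemma \ref{book} provides $W_{k+1}$.

Each $z\in\{0,1\}^{\mathbb N}$ thus has an infinite scheme $\cW_z$ whose first $k$ levels depend only on $z\res k$. Put $S:=\bigcup_zS(\cW_z)$. If $\omega_i\in S(\cW_{z_i})$, $\omega_i\to\omega$ and $z_i\to z$, then $\omega\in S(\cW_z)$ by the definition of this set. Hence $S$ is closed.

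By Lemma \ref{limit}, $S$ is free and $\cK(\omega)=\lim_kv(z\res k)$ for every $\omega\in S(\cW_z)$. So $\Sp(S)=E$ by (\ref{branches}), and $\htop(S)=\max E<\log|\Sigma|$. Theorem \ref{embed} and (\ref{code}) finish the proof.
\end{proof}

\begin{remark}
The $\Z_+^d$ subshifts of \cite{FT}, on which all shifts are surjective, are exactly the restrictions of $\Z^d$ subshifts to $\Z_+^d$. Taking $\Lambda_n=Q_n$, we see that Theorem \ref{spectrum} holds for them too. For $d=1$ and $\Sigma=\{0,1\}$, $\underline{\cK}$ is then the usual effective Hausdorff dimension.
\end{remark}

Finally, we give a consequence of Theorem \ref{main} that does not mention complexity. Take the centered cubes $\Lambda_n$, with $\Lambda_0=\emptyset$. As in \cite{Si}, give $\Sigma^{\Z^d}$ the metric $2^{-|\Lambda_n|}$, where $n$ is largest such that the two points agree on $\Lambda_n$.

\begin{theorem}\label{avoid}
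Consider a free ergodic system of entropy $h$ with $0<h<\log|\Sigma|$. Let $F\subset\Sigma^{\Z^d}$ be a countable union of sets of Hausdorff dimension less than $h$. Then the system is isomorphic to a strictly ergodic subshift of $\Sigma^{\Z^d}$ disjoint from $F$. The conclusion fails for a suitable set $F$ of Hausdorff dimension $h$.
\end{theorem}
\begin{proof}
We use the argument behind the point-to-set principle of J. Lutz and N. Lutz \cite{LL}. Write $F=\bigcup_{i\ge1}F_i$ and choose rationals $s_i$ with $\dim_HF_i<s_i<h$. For $i,l\ge1$, cover $F_i$ by cylinders of patterns $u$ on cubes $\Lambda_{n(u)}$ with $n(u)\ge l$ and
$$
\sum_u2^{-s_i|\Lambda_{n(u)}|}\le2^{-i-l}.
$$
Take an oracle listing the numbers $s_i$ and all these covers. By the coding theorem \cite{LV}, each such $u$ has complexity at most $s_i|\Lambda_{n(u)}|+O(1)$ relative to the oracle. Hence every point of $F$ has relative lower density less than $h$.

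The proof of Theorem \ref{main} uses complexity only through (K1)--(K3) and explicit descriptions. These remain valid relative to a fixed oracle. So there is a model all of whose points have relative density $h$, and it is disjoint from $F$.

For the last statement take $F=\{\omega:\overline{\cK}(\omega)\le h\}$. By (K1) its dimension is at most $h$. By (\ref{upper}) it contains every subshift of topological entropy $h$, and hence every strictly ergodic model of the system. Its dimension is therefore exactly $h$, by the first part.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{Al} A. Alpeev, Kolmogorov complexity and entropy of amenable group actions, arXiv:1809.01634.
\bibitem{Be} A. Bernshteyn, Measurable versions of the Lov\'asz Local Lemma, \emph{Adv. Math.} 353 (2019).
\bibitem{Bl} R. Bland, An embedding theorem for subshifts over amenable groups with the comparison property, \emph{Ergodic Theory Dynam. Systems} 44 (2024).
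\bibitem{Br} A. A. Brudno, Entropy and the complexity of the trajectories of a dynamical system, \emph{Trans. Moscow Math. Soc.} 44 (1983).
\bibitem{DLS} B. Durand, L. A. Levin and A. Shen, Complex tilings, \emph{J. Symbolic Logic} 73 (2008).
\bibitem{FT} T. Fuda and M. Tonozaki, Brudno's theorem for $\Z^d$ (or $\Z^d_+$) subshifts, arXiv:1508.05506.
\bibitem{Gr} C. Grillenberger, Constructions of strictly ergodic systems I. Given entropy, \emph{Z. Wahrsch. Verw. Gebiete} 25 (1973).
\bibitem{Hoc} M. Hochman, Upcrossing inequalities for stationary sequences and applications, \emph{Ann. Probab.} 37 (2009).
\bibitem{Hoy} M. Hoyrup, The dimension of ergodic random sequences, STACS 2012; arXiv:1107.1149.
\bibitem{Je} R. I. Jewett, The prevalence of uniquely ergodic systems, \emph{J. Math. Mech.} 19 (1970).
\bibitem{Ke} G. Keller, \emph{Equilibrium States in Ergodic Theory}, Cambridge University Press, 1998.
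\bibitem{Kh} M. Khan, Shift-complex sequences, \emph{Bull. Symbolic Logic} 19 (2013).
\bibitem{Kr1} W. Krieger, On unique ergodicity, \emph{Proc. Sixth Berkeley Symposium}, Vol. II, 1972.
\bibitem{Kr2} W. Krieger, On the subsystems of topological Markov chains, \emph{Ergodic Theory Dynam. Systems} 2 (1982).
\bibitem{LV} M. Li and P. Vit\'anyi, \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd ed., Springer, 2008.
\bibitem{Li} S. J. Lightwood, Morphisms from non-periodic $\Z^2$ subshifts I: constructing embeddings from homomorphisms, \emph{Ergodic Theory Dynam. Systems} 23 (2003).
\bibitem{LL} J. H. Lutz and N. Lutz, Algorithmic information, plane Kakeya sets, and conditional dimension, \emph{ACM Trans. Comput. Theory} 10 (2018).
\bibitem{Mo} N. Moriakov, Computable F{\o}lner monotilings and a theorem of Brudno II, arXiv:1510.03833.
\bibitem{Pr} A. A. Prikhod'ko, Partitions of the phase space of a measure-preserving $\Z^d$-action into towers, \emph{Math. Notes} 65 (1999).
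\bibitem{Ro} A. Rosenthal, Finite uniform generators for ergodic, finite entropy, free actions of amenable groups, \emph{Probab. Theory Related Fields} 77 (1988).
\bibitem{RU} A. Yu. Rumyantsev and M. A. Ushakov, Forbidden substrings, Kolmogorov complexity and almost periodic sequences, STACS 2006.
\bibitem{Sa} A. A. \c{S}ahin, The $\Z^d$ Alpern multi-tower theorem for rectangles: a tiling approach, \emph{Dyn. Syst.} 24 (2009).
\bibitem{Si} S. G. Simpson, Symbolic dynamics: entropy = dimension = complexity, \emph{Theory Comput. Syst.} 56 (2015).
\bibitem{We} B. Weiss, Strictly ergodic models for dynamical systems, \emph{Bull. Amer. Math. Soc.} 13 (1985).
\bibitem{Wes} L. B. Westrick, \emph{Computability in Ordinal Ranks and Symbolic Dynamics}, Ph.D. thesis, University of California, Berkeley, 2014.
\end{thebibliography}

\end{document}
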